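# The convex part and the NP-hard part of the Aubert–Aujol model for multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Shi–Osher model for Gamma noise has the same minimizer as the convex I-divergence model. In this paper, we ask whether the Aubert–Aujol model, which has the same data term, also has a tractable convex counterpart. For the anisotropic total variation on an arbitrary unweighted graph and data in $[1/\kappa,1]$, we find a sharp, explicit gray level $\theta(\kappa)$. Below this level, all global minimizers agree with the solution of a convex problem. Above it, they cannot be located efficiently unless P = NP: for every $\kappa>2$, it is NP-hard to decide whether a given pixel is at most $\theta+\varepsilon$ or at least $1-\varepsilon$. Hence $\theta^{-1/2}$ is the threshold factor for pixelwise approximation in polynomial time on general graphs. For the usual isotropic total variation on the pixel grid and unrestricted dynamic range, we prove that even minimizing the functional up to an additive error of one is NP-hard.

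## 1 Introduction

We consider the recovery of a positive image $u$ from data
$$f=u\eta,$$
where $\eta$ is Gamma distributed with mean 1. This is the standard description of speckle in radar imaging.

Aubert and Aujol [1] combined the Gamma likelihood with the total variation (TV) of $u$. Their functional is not convex. They proved that minimizers exist and that at most one of them fulfills $u<2f$. Shi and Osher [16] penalized the TV of $\log u$ instead. Building on a result of Grasmair, Steidl and Teuber [17] showed that this gives the same restoration as the I-divergence - TV model. In the discrete setting, they obtained this identity for the anisotropic TV on any graph. They examined the Aubert–Aujol model only for two-pixel signals of restricted contrast.

The non-convexity can be removed by changing the data term, see [9] and the discussion in [8]. Alternatively, one can use that TV problems with arbitrary separable data terms are solvable by graph cuts if the gray values are quantized [7, 12]. For the related convex liftings see [2, 15]. On a graph, with bounded data and parameters, these methods minimize the anisotropic functional up to $\varepsilon$ in time polynomial in $1/\varepsilon$. However, they do not bound the distance to a minimizer. The complexity of exact continuous submodular minimization is less well understood, see [4] for the quadratic case. We know of no previous hardness result for the Aubert–Aujol model.

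In this paper, we determine how much of the Aubert–Aujol restoration can be computed efficiently. For the anisotropic TV and data in $[1/\kappa,1]$, $\kappa>2$, the answer is governed by the solution $\theta\in(0,1)$ of
$$\frac{\theta\,(1-\theta+\theta\log\theta)}{(1-\theta)^2}=\frac1\kappa. \tag{1}$$
The restoration truncated at $\theta$ solves a convex problem, and its values below $\theta$ are values of I-divergence restorations. On general graphs, the remaining uncertainty $[\theta,1]$ cannot be reduced by any fixed amount in polynomial time unless P = NP. This holds although the minimal value of the functional is easy to approximate. For the isotropic TV on the pixel grid, with no bound on the dynamic range, approximate minimization of the functional is hard as well.

Section 2 recalls the models and introduces $\theta$. The convex part is treated in Section 3, and the matching hardness result is proved in Section 4. Section 5 deals with the isotropic TV, and Section 6 contains conclusions.

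## 2 Discrete models

### 2.1 Review of models

Let $f\in\mathbb R^n$ be positive. For a simple graph on the $n$ pixels, the *anisotropic TV* is
$$\Phi_1(u):=\sum_{\{i,j\}\text{ edge}}|u_i-u_j|=\int_{\mathbb R}\operatorname{cut}(\{u>s\})\,ds,$$
where $\operatorname{cut}(S)$ counts the edges leaving $S$. This includes nonlocal regularizers with binary weights. For a square image, the *isotropic TV* is
$$\Phi_2(u):=\sum_p\big((u_{p+e_1}-u_p)^2+(u_{p+e_2}-u_p)^2\big)^{1/2},$$
where differences across the boundary are set to zero as in [17, (36)].

**AA-model.** With $\psi(f,s):=f/s+\log s$, we minimize over $u>0$
$$E(u):=\sum_{i=1}^n\psi(f_i,u_i)+\lambda\Phi(u),\qquad \lambda>0. \tag{2}$$
A minimizer always means a global one. We write $\psi'(f,s)=(s-f)/s^2$ for the derivative in $s$. By truncation, minimizers exist and have their values in $[f_{\min},f_{\max}]$. Replacing $(f,u,\lambda)$ by $(cf,cu,\lambda/c)$ changes $E$ only by a constant. Thus data of dynamic range at most $\kappa$ can be normalized to $[1/\kappa,1]$.

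**I-divergence model.** For $\mu>0$, let $u^\mu$ be the unique minimizer of
$$\sum_{i=1}^n(u_i-f_i\log u_i)+\mu\Phi_1(u).$$
It depends continuously on $\mu$. By [17, Proposition 3.2] and the note following it, it equals the Shi–Osher restoration.

In all complexity statements, $\kappa$ and the input data are rational and encoded in binary.

### 2.2 The critical gray level

**Lemma 2.1.** *For $f,s,t>0$, we have*
$$R(f;s,t):=\psi(f,s)-\psi(f,t)-\psi'(f,t)(s-t)=\frac{(s-t)^2}{st^2}\big(f-G(s,t)\big),$$
*where*
$$G(s,t):=\int_0^1\frac{1-r}{(1-r)/t+r/s}\,dr$$
*is strictly increasing in both variables.*

**Proof.** The term $f/s$ contributes $f(s-t)^2/(st^2)$. The logarithm contributes $-\big(t\log(t/s)-t+s\big)/t$. By Taylor's formula,
$$t\log\frac ts-t+s=(s-t)^2\int_0^1\frac{1-r}{(1-r)s+rt}\,dr .\qquad\square$$

The function $g(t):=G(1,t)$ increases from $0$ to $1/2$ on $(0,1]$ and fulfills $g(t)<t$. The left-hand side of (1) is $g(\theta)$. We define $\theta=\theta(\kappa)$ by (1) for $\kappa>2$ and set $\theta:=1$ for $\kappa\le2$. For example, $\theta(3)\approx0.56$ and $\theta(10)\approx0.12$, and $\kappa\theta\to1$ as $\kappa\to\infty$.

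**Example (Two-pixel signals).** Fix one pixel at the value 1. Let the other have the datum $g(\vartheta)$, $0<\vartheta<1$, and let $\lambda=\psi'(g(\vartheta),\vartheta)>0$. Then we have to minimize
$$\psi(g(\vartheta),v)+\lambda(1-v)=\text{const}+R(g(\vartheta);v,\vartheta),\qquad 0<v\le1.$$
By Lemma 2.1, there are exactly two minimizers, namely $v=\vartheta$ and $v=1$.

## 3 The convex part

The following proof combines the level set technique of [6, 11] with a partial optimality argument in the spirit of [14].

**Theorem 3.1.** *Let $\Phi=\Phi_1$ and $f\in[1/\kappa,1]^n$. Then every minimizer $\hat u$ of (2) has the following properties:*

i) *If $0<t<\theta$ and $S$ solves the minimum cut problem for*
$$e_t(S):=\lambda\operatorname{cut}(S)+\sum_{i\in S}\frac{t-f_i}{t^2},$$
*then $\hat u\ge t$ on $S$ and $\hat u\le t$ outside $S$.*

ii) *$E$ is strictly convex on $(0,\theta]^n$, and its minimizer on this set is $\min(\hat u,\theta)$.*

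iii) *If $\hat u_i<\theta$, then $\hat u_i=u_i^{\mu}$ with $\mu=\lambda\hat u_i$.*

**Proof.** i) For $u\in(0,1]^n$, we have
$$E(u)=\text{const}+\int_0^\infty e_t(\{u>s\})\,ds+\sum_iR(f_i;u_i,t). \tag{3}$$
Since $G(u_i,t)<g(\theta)\le f_i$, the $i$-th remainder is positive unless $u_i=t$.

Let $\tilde u:=\max(u,t)$ on $S$ and $\tilde u:=\min(u,t)$ outside $S$. With $U:=\{u>s\}$, the set $\{\tilde u>s\}$ equals $U\cup S$ for $s<t$ and $U\cap S$ for $s\ge t$. The cut function is submodular, so that
$$e_t(U\cup S)+e_t(U\cap S)\le e_t(U)+e_t(S).$$
As $S$ minimizes $e_t$, both terms on the left are at most $e_t(U)$. Moreover, $\tilde u_i\in\{u_i,t\}$. Hence $E(\tilde u)<E(u)$ unless $\tilde u=u$.

ii) Strict convexity follows from $\psi''(f_i,s)=(2f_i-s)/s^3$ and $\theta/2=G(\theta,\theta)\le g(\theta)\le f_i$. The map $u\mapsto\tilde u$ preserves $(0,\theta]^n$. Therefore i) also holds for the minimizer $v$ on this set. If $v_i\ne\min(\hat u_i,\theta)$, then any $t$ strictly between these numbers gives a contradiction.

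iii) The I-divergence functional with $\mu=\lambda t$ has the form (3) with $t\,e_t$ in place of $e_t$. By strict convexity, its remainders are also positive for $u_i\ne t$. So i) holds for $u^{\lambda t}$ with the same set $S$. It follows that $u_i^{\lambda t}\ge t$ for $t<\hat u_i$ and $u_i^{\lambda t}\le t$ for $\hat u_i<t<\theta$. Now let $t\to\hat u_i$. $\square$

By iii), a dark pixel is restored as in the I-divergence model, with the parameter multiplied by its own gray value. This explains the observation in [1, 16, 17] that the AA-model smooths dark regions less.

## 4 Hardness above the critical level

**Theorem 4.1.** *Fix $\kappa>2$ and $0<\varepsilon<(1-\theta)/2$, and let $\Phi=\Phi_1$. There is a rational $\lambda\in(\frac12,1)$ with the following property. Given a simple graph, data $f\in[1/\kappa,1]^n$ and a pixel $z$, it is NP-hard to distinguish between the cases*

i) *every minimizer of (2) fulfills $\hat u_z\ge1-\varepsilon$,*

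ii) *every minimizer of (2) fulfills $\hat u_z\le\theta+\varepsilon$.*

We reduce from the problem of whether a graph $\Gamma$ has an independent set of size $k_0\ge2$. In this section, "polynomial" refers to the size of $\Gamma$, and constants may depend on $\kappa$ and $\varepsilon$.

### 4.1 A quadratic problem with order constraints

We store binary choices in nested intervals of gray values. Recursive constructions with exponentially many optimal states go back to Carstensen [5], and they were turned into a hardness proof for contract design in [13]. To get unweighted graphs later, we need that the quadratic coefficients are small integers.

**Lemma 4.2.** *From $(\Gamma,k_0)$ one can compute in polynomial time a number $\Lambda\in(0,1)$, a set $\mathcal K\subset\mathbb R^N$ given by constraints $x_i\le x_j$, and a function*
$$Q(x)=\sum_{i=1}^N\big(\tfrac12a_ix_i^2+b_ix_i\big),\qquad a_i\in\mathbb Z,\quad b_i\in\mathbb Q,$$
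*with polynomially bounded $|a_i|,|b_i|$, such that $Q$ attains its minimum $Q_*$ over $\mathcal K$ at some $x^*\in[-1,1]^N$ and:*

i) *If $\Gamma$ has no independent set of size $k_0$, then $x_1^*=3/8$.*

ii) *Otherwise, $Q(x)-\Lambda x_1\ge Q_*+\Lambda/4$ for all $x\in\mathcal K$.*

**Proof.** 1. Number the vertices of $\Gamma$ by $2,\dots,\nu$ and add a vertex 1 adjacent to all of them. The maximizers of
$$P(\xi):=(2k_0-1)\xi_1+2\sum_{j\ge2}\xi_j-2k_0\sum_{\{i,j\}\text{ edge}}\xi_i\xi_j,\qquad\xi\in\{0,1\}^\nu,$$
are independent sets. All of them have $\xi_1=1$ in case i) and $\xi_1=0$ in case ii).

Set $\sigma_j:=2\xi_j-1$ and $\sigma_0:=1$. Since $(\sigma_i\pm\sigma_j)^2=2\pm2\sigma_i\sigma_j$, we can write
$$8P=\text{const}+\sum_{d\in\mathcal D}\langle d,\sigma\rangle^2 .$$
Here $\mathcal D$ is a list of $p\ge1$ vectors $e_i\pm e_j$, $0\le i<j\le\nu$, and $p$ is polynomially bounded.

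2. Each level $k=1,\dots,\nu$ has four variables $l_k,m_k,r_k,c_k$, subject to $l_k\le c_k\le r_k$. Level $\nu+1$ has the variables $z_d^\pm$, $d\in\mathcal D$. Set $a(l_k)=a(r_k):=2$, $a(m_k):=2\nu$ and
$$A_k:=(\nu-k)(2\nu+4)+2p,\qquad s_k:=(8A_1)^{-k},\qquad\delta:=s_{\nu+1},\qquad\Lambda:=\delta^2.$$
We define
$$\begin{aligned}
\tilde Q:={}&\sum_{k=1}^\nu\ \sum_{x\in\{l_k,m_k,r_k\}}a(x)\Big(\frac{x^2}2+\sum_{j<k}s_j|x-c_j|\Big)\\
&+\sum_{k=1}^\nu\Big(-\frac{c_k^2}2+\sum_{j<k}s_j|c_k-m_j|+4A_ks_k(l_k-r_k)\Big)\\
&+\sum_{d\in\mathcal D}\sum_\pm\Big(\frac{(z_d^\pm)^2}2\mp\delta d_0z_d^\pm+\sum_{j=1}^\nu(s_j\pm\delta d_j)|z_d^\pm-c_j|\Big).
\end{aligned}$$
Each term $w|x-x'|$ has $w\ge0$. It is therefore the minimum of $w(2x''-x-x')$ over a new variable $x''\ge x,x'$. This substitution gives $Q$ and $\mathcal K$, where we take $x_1:=c_1$. It suffices to prove the assertions for $\tilde Q$.

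3. For a feasible point, define recursively
$$\mu_k:=\sum_{j=1}^{k-1}s_j\sigma_j,\qquad\sigma_k:=\operatorname{sgn}(c_k-\mu_k),$$
where $\operatorname{sgn}0:=1$. We estimate all absolute values by
$$|x-c_j|\ge\sigma_j(c_j-x),\qquad|c_k-m_j|\ge\sigma_j(c_k-m_j). \tag{4}$$
Note that $\mu_k^2=\sum_{j<k}(2s_j\sigma_j\mu_j+s_j^2)$. Hence, up to constants independent of $\sigma$,
$$\begin{aligned}
\frac{x^2}2+\sum_{j<k}s_j\sigma_j(c_j-x)&=\frac{(x-\mu_k)^2}2+\sum_{j<k}s_j\sigma_j(c_j-\mu_j),\\
-\frac{c_k^2}2+\sum_{j<k}s_j\sigma_j(c_k-m_j)&=-\frac{(c_k-\mu_k)^2}2-\sum_{j<k}s_j\sigma_j(m_j-\mu_j).
\end{aligned}$$
In the same way, the pair $z_d^\pm$ contributes
$$\frac12\sum_\pm\big(z_d^\pm-\mu_{\nu+1}\mp\delta\langle d,\sigma\rangle\big)^2-\Lambda\langle d,\sigma\rangle^2+2\sum_{j=1}^\nu s_j\sigma_j(c_j-\mu_j).$$
We drop the first sum and collect the terms of each level. Writing $l=(l_k-\mu_k)/s_k$, and similarly $m,r,c$, we obtain
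$$\tilde Q\ge\text{const}-8\Lambda P(\xi)+\sum_{k=1}^\nu s_k^2L_k, \tag{5}$$
$$L_k:=(l+2A_k)^2+(r-2A_k)^2-\frac{c^2}2+A_k|c|+\frac{A_k^2}2+\nu\Big(m-\sigma_k\frac{\nu-k}{2\nu}\Big)^2 .$$
By $l\le c\le r$, the first two terms add up to at least $(|c|-2A_k)_+^2$. Thus $L_k\ge(|c|-3A_k)^2/2$ for $|c|\ge2A_k$, and $L_k\ge A_k^2/2$ otherwise. In both cases,
$$L_k\ge(|c|-3A_k)^2/18 .$$

4. Conversely, for given $\sigma$ choose
$$c=3A_k\sigma_k,\quad l=\min(-2A_k,c),\quad r=\max(2A_k,c),\quad m=\sigma_k\frac{\nu-k}{2\nu},$$
and $z_d^\pm=\mu_{\nu+1}\pm\delta\langle d,\sigma\rangle$. Then all $L_k$ vanish. By downward induction, all variables of level at least $k$ lie within $3A_1s_k$ of $\mu_k$. In particular, all variables lie in $[-\frac38,\frac38]$.

For a variable $x$ of level greater than $j$, it follows that $\sigma_j(x-\mu_j)/s_j\in[\frac58,\frac{11}8]$. The corresponding number is at most $\frac12$ for $m_j$ and at least $6$ for $c_j$. So (4) and (5) are equalities.

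Taking a maximizer of $P$, we obtain $x^*$ with $x_1^*=3\sigma_1/8$, which proves i). Moreover,
$$\tilde Q\ge Q_*+8\Lambda\big(\max P-P(\xi)\big)+\tfrac1{18}\big(|c_1|-\tfrac38\big)^2 .$$
In case ii), this implies that $\tilde Q-\Lambda c_1-Q_*$ is at least $\frac38\Lambda-\frac92\Lambda^2$ for $c_1<0$ and at least $8\Lambda-\frac38\Lambda-\frac92\Lambda^2$ for $c_1\ge0$. Since $\Lambda\le1/36$, we are done. $\square$

### 4.2 Removing integer weights

For positive integers $M_v$, nonnegative integers $w_{vv'}$ and data $f_v\in[1/\kappa,2]$, let
$$E_w(u):=\sum_vM_v\psi(f_v,u_v)+\frac12\sum_{\{v,v'\}}w_{vv'}|u_v-u_{v'}|. \tag{6}$$

**Lemma 4.3.** *Let $\bar w:=\max_v\sum_{v'}w_{vv'}$, and let $k>8\kappa^2+2\bar w$ be an integer. Replace each node $v$ by a clique of $kM_v$ pixels with datum $f_v$. Join $k$ pixels of the clique $v$ to $k$ pixels of the clique $v'$ by a $w_{vv'}$-regular bipartite graph. Then the minimizers of (2) with $\Phi=\Phi_1$ and $\lambda=\frac12$ are constant on the cliques, and their values are exactly the minimizers of (6).*

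**Proof.** Let $u$ have values in $[1/\kappa,2]$, and replace it on one clique by its mean $\bar u$. The edges inside the clique contributed at least $\frac k4\sum_i|u_i-\bar u|$. All other terms grow by at most $(2\kappa^2+\frac{\bar w}2)\sum_i|u_i-\bar u|$. So minimizers are constant on the cliques, and for such vectors $E=kE_w$. $\square$

### 4.3 Proof of Theorem 4.1

Fix a rational $q$ with $1<q<\min\{2,\kappa/2,1/\theta\}$. We construct a functional (6) with polynomially bounded $M_v$, $w_{vv'}$ and with data in $[q/\kappa,q]$. Lemma 4.3 and division by $q$ then give the theorem with $\lambda=q/2$.

The functional consists of two parts. One reproduces $Q$ in a tiny interval around the gray value 1. The other is the two-pixel example, which serves as a switch.

**1. The switch.** Choose $\theta<\vartheta<\min\{\theta+\varepsilon,1/q\}$ and set $\varphi^*:=qg(\vartheta)$ and $\beta^*:=\psi'(\varphi^*,q\vartheta)$. Choose rational numbers with
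$$q/\kappa\le\alpha<\min\{\varphi^*,\tfrac12\},\qquad q\vartheta<t_0<\min\{1,q(\theta+\varepsilon)\},\qquad\max\{1,q(1-\varepsilon)\}<t_1<q.$$
Let $I_0:=[\alpha,t_0]$ and $I_1:=[t_1,q]$. All data will lie in $[\alpha,q]$, so we restrict all variables to this interval. We have
$$\psi(\varphi,v)+\beta^*(q-v)=\text{const}+R(\varphi^*;v,q\vartheta)+\frac{\varphi-\varphi^*}v .$$
The remainder is nonnegative and vanishes only at $q\vartheta$ and $q$. Hence the minimum over $I_0$ is smaller than that over $I_1$ for $\varphi<\varphi^*$, and larger for $\varphi>\varphi^*$. For $\varphi$ near $\varphi^*$, the minimum over $[t_0,t_1]$ exceeds both.

The function
$$S_\varphi(v):=\psi(\varphi,v)+\min_{v'}\big\{L'\big(\psi(q,v')-\psi(q,q)\big)+\beta|v-v'|\big\}$$
converges uniformly to the above one as $L'\to\infty$ and $\beta\to\beta^*$. Thus we can fix rational numbers $\alpha<\varphi_0<\varphi^*<\varphi_1<q$ and $\beta,\gamma>0$, and an integer $L'$, such that
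$$\begin{gathered}
\min_{[t_0,t_1]}S_\varphi>\min_{I_0\cup I_1}S_\varphi+\gamma\quad\text{for all }\varphi\in[\varphi_0,\varphi_1],\\
\min_{I_0}S_{\varphi_0}<\min_{I_1}S_{\varphi_0}-\gamma,\qquad\min_{I_0}S_{\varphi_1}>\min_{I_1}S_{\varphi_1}+\gamma .
\end{gathered} \tag{7}$$
Fix an integer $L>5/\gamma$ with $2L\beta\in\mathbb N$. We introduce two nodes $z,z'$ with
$$M_z=L,\quad f_z=\varphi,\qquad M_{z'}=LL',\quad f_{z'}=q,\qquad w_{zz'}=2L\beta.$$
After minimization over $u_{z'}$, they contribute $LS_\varphi(u_z)+\text{const}$. The value $\varphi\in[\varphi_0,\varphi_1]$ is chosen in Step 5.

**2. The network.** We orient all further edges and write the term of an arc $v\to v'$ of weight $w$ as
$$\tfrac w2|u_v-u_{v'}|=\tfrac w2(u_{v'}-u_v)+w(u_v-u_{v'})_+ .$$
The last summand is called its *penalty*. If $\pi_v$ is the incoming minus the outgoing weight at $v$, then the remaining terms at $v$ are
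$$V_v(s):=M_v\psi(f_v,s)+\pi_vs/2 .$$
Let $h(s):=\frac1{2s}+\log s-\frac s2$. Then $h(1)=0$ and $h'(s)=-(s-1)^2/(2s^2)$, so that $|h(s)|\le\kappa^2|s-1|^3/6$ on $[\alpha,q]$.

Let $\tau>0$ be a small rational number and $\omega:=\Lambda\tau$. By $C$ we denote polynomially bounded quantities independent of $\tau$. We add nodes $1,\dots,N,T,B,o$ and the following arcs:

- an arc $i\to j$ of weight 1 for each constraint $x_i\le x_j$ of $\mathcal K$,
- arcs $o\to1$ and $o\to z$ of weight 1,
- arcs $B\to i$ and $i\to T$ for $i=1,\dots,N$, whose weights are specified below.

For the node $o$ we take $M_o=2$ and $f_o=(1+\omega)/2$. Then $V_o(s)=2h(s)+\omega/s$ is decreasing, and $|V_o'|\le1$ on $[\frac23,2]$. Hence the minimum
$$J(t):=\min_s\{V_o(s)+(s-t)_+\}$$
is attained at some $s\le\max\{t,\frac23\}$. The function $J$ is non-increasing, takes values in $[-1,2]$, and equals $V_o$ for $t\ge\frac23$. In particular, $J(1+y)-\omega\ge-(y^2+\tau^2)$.

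For $i=1,\dots,N$ we take
$$M_i=M,\qquad f_i=\frac12+\frac{a_i/2-\tau b_i}M,\qquad\pi_i=a_i-M,$$
where $M\le C$ is so large that $f_i\in[\alpha,q]$. With $y_i:=u_i-1$, this gives
$$V_i(u_i)-V_i(1)=Mh(u_i)+\frac{a_iy_i^2/2+\tau b_iy_i}{u_i}\ge-(C_0-1)(y_i^2+\tau^2) \tag{8}$$
for an integer $C_0\le C$. Set $K:=4C_0+2$. We give $B\to i$ and $i\to T$ integer weights between $K$ and $C$ such that $\pi_i$ has the prescribed value.

Finally, let $\bar u_T:=1+\tau$, $\bar u_B:=1-\tau$ and $\bar u_i:=1$. For $v\in\{T,B\}$ we take
$$M_v=M',\qquad f_v=\bar u_v+\rho_v\bar u_v^2,\qquad\rho_v:=\pi_v/(2M').$$
Here $32NK\le M'\le C$ is so large that $|\rho_v|\le\frac18$ and, for small $\tau$, $f_v\in[\alpha,q]$. Then
$$V_v'(s)=M'(s-\bar u_v)\frac{1+\rho_v(s+\bar u_v)}{s^2},\qquad V_v(s)-V_v(\bar u_v)\ge2NK(s-\bar u_v)^2. \tag{9}$$

**3. The network reproduces $Q$.** Let $W_0(u)$ be the sum of $V_v(u_v)-V_v(\bar u_v)$ over $v\in\{1,\dots,N,T,B\}$ and of the penalties between these nodes. Let $W_1(u):=W_0(u)+J(u_1)-\omega$. We claim that, for $\chi\in\{0,1\}$ and $\tau\le1/C$,
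$$\min W_\chi\ge\tau^2\inf_{x\in\mathcal K}\{Q(x)-\chi\Lambda x_1\}-C\tau^3. \tag{10}$$
Set $d_i:=(|y_i|-\tau)_+\le1$. If $y_i>\tau$, then $(u_i-u_T)_+\ge d_i/2$ or $|u_T-\bar u_T|\ge d_i/2$. Thus
$$K(u_i-u_T)_++2K(u_T-\bar u_T)^2\ge Kd_i^2/2 .$$
The analogous estimate holds with $B$ if $y_i<-\tau$. By (8), (9) and $y_i^2\le2d_i^2+2\tau^2$, we get
$$W_\chi(u)\ge\sum_id_i^2-3NC_0\tau^2.$$
Since $W_\chi(\bar u)=0$, a minimizer has $y=\tau x$ with $\|x\|_\infty\le C$. For such points, (8) yields
$$W_\chi(u)\ge\tau^2\big(Q(x)-\chi\Lambda x_1\big)+\tau\sum_{i\to j}(x_i-x_j)_+-C\tau^3,$$
where the sum runs over the constraints of $\mathcal K$.

Let $\tilde x_j$ be the largest $x_i$ such that $i=j$ or a directed path of constraints leads from $i$ to $j$. Then $\tilde x\in\mathcal K$, $\|\tilde x\|_\infty\le\|x\|_\infty$ and $\|\tilde x-x\|_\infty\le\sum_{i\to j}(x_i-x_j)_+$. As $Q-\chi\Lambda x_1$ is $C$-Lipschitz on this ball, (10) follows.

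Conversely, at $u_i^*:=1+\tau x_i^*$, $u_T^*:=\bar u_T$, $u_B^*:=\bar u_B$ all penalties in $W_0$ vanish, so that
$$W_\chi(u^*)\le\tau^2(Q_*-\chi\Lambda x_1^*)+C\tau^3. \tag{11}$$

**4. Coupling.** Minimizing (6) over all variables except $v=u_z$ gives, up to a constant,
$$LS_\varphi(v)+\frac v2+Z(v), \tag{12}$$
$$Z(v):=\min\big\{W_0(u)+V_o(u_o)+(u_o-u_1)_++(u_o-v)_+\big\}.$$
The function $Z$ does not depend on $\varphi$, and $|Z|\le2$ for $\tau\le1/C$. By (7) and $L\gamma>5$, all minimizers of (12) lie in $I_0\cup I_1$.

We bound $Z$ from below by dropping $(u_o-u_1)_+$ if $v\in I_0$, and by dropping $(u_o-v)_+$ if $v\in I_1$. For $u=u^*$ and small $\tau$, the dropped term vanishes at the optimal $u_o$ from the definition of $J$. Hence (10), (11) and Lemma 4.2 give
$$\begin{aligned}
&|Z(v)-J(v)-\tau^2Q_*|\le C\tau^3&&\text{on }I_0,\\
&Z(v)\le\omega+\tau^2(Q_*-\Lambda/4)+C\tau^3&&\text{on }I_1\text{ in case i) of Lemma 4.2},\\
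&Z(v)\ge\omega+\tau^2(Q_*+\Lambda/4)-C\tau^3&&\text{on }I_1\text{ in case ii) of Lemma 4.2}.
\end{aligned} \tag{13}$$

**5. Balancing the switch.** Consider
$$\Delta(\varphi):=\min_{v\in I_0}\{LS_\varphi(v)+\tfrac v2+J(v)\}-\min_{v\in I_1}\{LS_\varphi(v)+\tfrac v2+\omega\}.$$
This function is Lipschitz continuous with constant $2L\kappa$. By (7), it changes its sign on $[\varphi_0,\varphi_1]$.

Each of the two minima involves at most the three variables $u_z,u_{z'},u_o$. At a minimizer, the common value of a maximal group of equal variables is either an interval endpoint or is stationary under a common shift. In the second case, it solves one of a bounded number of explicit rational equations of degree one or two. By checking these candidates, we can evaluate $\Delta$ in time polynomial in the number of digits. Bisection then finds a rational $\varphi$ with $|\Delta(\varphi)|\le\tau^3$.

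We take $\tau:=\Lambda/C$ with a sufficiently large $C$, so that the whole construction needs polynomial time. By (13), the minima of (12) over $I_0$ and $I_1$ differ by at least $\Lambda\tau^2/8$. The smaller one belongs to $I_1$ if $\Gamma$ has no independent set of size $k_0$, and to $I_0$ otherwise. This finishes the proof. $\square$

We say that $u>0$ approximates $\hat u$ *within the factor* $\rho$ if $\rho^{-1}\le u_i/\hat u_i\le\rho$ for all $i$.

**Corollary 4.4.** *Fix $\kappa>2$ and consider (2) with $\Phi=\Phi_1$ on arbitrary graphs and $f\in[1/\kappa,1]^n$. For every $\rho>\theta^{-1/2}$, one can compute in polynomial time an image which approximates all minimizers within the factor $\rho$. For $\rho<\theta^{-1/2}$, approximating some minimizer within the factor $\rho$ is NP-hard.*

**Proof.** We apply Theorem 3.1 i) for a fixed, sufficiently fine set of levels in $(0,\theta)$. This places each pixel either in a short interval or in $[t,1]$ with $t$ close to $\theta$. We return the geometric mean of the endpoints.

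For $\rho<\theta^{-1/2}$, choose $\varepsilon$ with $\rho(\theta+\varepsilon)<(1-\varepsilon)/\rho$. Then an approximation within the factor $\rho$ separates the two cases of Theorem 4.1. $\square$

The constant image $\kappa^{-1/2}$ already achieves the factor $\kappa^{1/2}$. Since $\kappa\theta\to1$, this trivial guarantee is asymptotically optimal for large $\kappa$ unless P = NP.

**Remark 4.5.** The gap $\Lambda\tau^2/8$ is exponentially small, and the data have polynomially many digits. Therefore the theorem does not contradict the graph cut methods [7, 12]. It shows that, on general graphs, their polynomial dependence on the inverse accuracy cannot be improved to a polylogarithmic one unless P = NP.

## 5 Isotropic total variation on the pixel grid

Now the regularizer is fixed and the image is the only input. In contrast to $\Phi_1$, the functional $\Phi_2$ allows a pixel to become darker when a neighbor becomes brighter. We use this to simulate a spin glass, cf. [3].

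**Theorem 5.1.** *Let $\Phi=\Phi_2$ and $\lambda=1$. Given a positive square image $f$, with no bound on its dynamic range, it is NP-hard to find $u$ with $E(u)\le\min E+1$.*

**Proof.** By scaling $f$, we may choose $\lambda$ freely. We first consider the functional
$$F(u):=\sum_{p\text{ regular}}\frac{\gamma_p}{u_p}+\sum_{p\text{ not regular}}c_p\,1_{u_p>0}+\Phi_2(u),\qquad u\ge0, \tag{14}$$
with weights $\gamma_p\ge1$ and prices $c_p>0$. The pixels which are not regular are divided into *spins* and *background*. Background pixels get a price larger than $F(u^0)+1$, where $u^0$ is the indicator of the regular pixels. Hence they vanish whenever $F(u)\le\min F+1$, and we set them to zero in Steps 2–4.

**1. The source problem.** It is NP-hard to minimize
$$P(\xi)=\sum_{e=\{a,b\}}J_e\xi_a\xi_b+\sum_ak_a\xi_a,\qquad\xi_a\in\{0,1\},$$
on a square grid graph with polynomially bounded integer coefficients. Indeed, the independent set problem is NP-hard for planar graphs of degree at most 3 [10], and such graphs can be drawn on a grid of polynomial size in polynomial time [18]. Each vertex gets the term $-\xi_a$. On each drawn edge, one grid edge gets the term $2\xi_a\xi_b$. The others get $K(\xi_a-\xi_b)^2$, where $K$ exceeds the number of vertices.

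Multiplying $P$ by a large integer and replacing zero couplings by $-1$, we may assume that all $J_e\ne0$. Substituting $1-\xi_a$ for $\xi_a$ where necessary, successively along each row, we may also assume that $J_e<0$ within the rows.

**2. The layout.** Each summand of $\Phi_2$ belongs to a *stencil* $\{p,p+e_1,p+e_2\}$. Two pixels share a stencil if and only if they differ by $\pm e_1$, $\pm e_2$ or $\pm(e_1-e_2)$. A *cell* consists of the spin $(0,0)$ and the regular pixels
$$(-1,0),(-2,0);\qquad(0,1),(1,1),(2,1),(-1,2),(-2,3);\qquad p_k:=(k,-k),\ k=1,\dots,4 .$$
With respect to sharing a stencil, the cell is a tree. Its four leaves are called *ports*. We take $\gamma_p=1$.

A cell may in addition contain the regular pixel $p_*:=(2,-3)$, called the *inverter*. Then $\{p_*,p_2,p_3\}$ is a stencil, and we take $\gamma_p=1,10,100$ at $p_2,p_*,p_3$, respectively.

The $i$-th grid vertex in row $j$ is represented by a cell shifted by $i(5,1)+j(7,-8)$. Each grid edge is represented by a regular *coupler* pixel. In the coordinates of the cell $(i,j)$:

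- the coupler $(2,2)$ forms a stencil with the port $(2,1)$ and the port $(3,1)$ of the cell $(i+1,j)$,
- the coupler $(4,-5)$ forms a stencil with the port $(4,-4)$ and the port $(5,-5)$ of the cell $(i,j+1)$.

We insert the inverter if and only if the second of these edges has $J_e>0$. All other pixels, including a margin, are background. No other stencil meets two different cells or couplers. By the extent of a cell, this has to be checked only for the shifts $0$, $(5,1)$, $(7,-8)$ and $(2,-9)$.

Let a coupler $e$ have the value $t$ and the weight $(2+\sqrt2)H_e^2$. Let its ports have the values $x,x'$, in the above order. Its data term and its three stencils add up to
$$(2+\sqrt2)\Big(2H_e+\frac{(t-H_e)^2}t\Big)-\ell_e(x,x')+r_e,\qquad r_e\ge0, \tag{15}$$
where $r_e=\eta_e(x-x')^2/t+O(t^{-2})$ as $t\to\infty$ for bounded $x,x'$. For the first kind of coupler, $\ell_e=x$ and $\eta_e=\frac12$. For the second kind, $\ell_e=(x+x')/\sqrt2$ and $\eta_e=1/(4\sqrt2)$.

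**3. A single cell.** The energy of a cell consists of its terms $\gamma_p/u_p$, its stencils without couplers, and its share of the linear terms $-\ell_e$. It is convex. It is also coercive, since each port lies in a stencil with two background pixels, which compensates its linear term. For a fixed spin value $s\ge0$, it has a unique minimizer $u(s)$, which is continuous in $s$.

If the inverter is present, the optimality conditions at $p_2,p_*,p_3$ give
$$\gamma_p/u_p^2\in[\sqrt2-1,\,2+\sqrt2].$$
The ratio of the endpoints is less than 10, so that $u_{p_2}<u_{p_*}<u_{p_3}$. In particular, the cell energy is always smooth at $u(s)$.

A stencil with exactly two cell pixels contributes the Euclidean norm of an invertible linear image of their values. Its Hessian is positive semidefinite of rank one and annihilates the vector of these values. Hence its mixed derivative is negative for positive values. Differentiating the optimality condition for $s>0$, we get
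$$A\,u'(s)=b.$$
Here $A$ is positive definite, and $b$ is positive at the three neighbors of the spin and zero elsewhere. Without the inverter, $A$ consists of three irreducible blocks with nonpositive off-diagonal entries. These are M-matrices with positive inverses, so that $u'(s)>0$.

The stencil of the inverter has the Hessian $\zeta\zeta^{\mathrm T}$. In the order $p_2,p_*,p_3$, the vector $\zeta$ is a positive multiple of
$$(u_{p_3}-u_{p_*},\ u_{p_2}-u_{p_3},\ u_{p_*}-u_{p_2}).$$
Eliminating $p_*$ from the linear system leaves, between $p_2$ and $p_3$, the entry
$$\zeta_1\zeta_3\Big(1-\frac{\zeta_2^2}{\zeta_2^2+20/u_{p_*}^3}\Big)>0 .$$
After changing the signs of the unknowns at $p_3$ and $p_4$, we again have irreducible M-matrices. Thus the port $p_4$ strictly decreases with $s$, while the other ports strictly increase.

At $s=0$, the derivative of the cell energy in $s$ is $-1-1/\sqrt2<0$. So the minimum over $s\ge0$ (state 1) is attained at some $s>0$, and it is smaller than the minimum for $s=0$ (state 0). In both states the Hessian in the free variables is positive definite. There are only finitely many types of cells. Their minimal energies and port values are fixed algebraic numbers, which can be approximated in polynomial time.

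**4. Weak coupling.** Let $H$ be a large integer. In this step, the $O$-terms hide polynomial factors in the size of $P$. Let $\delta_e,\delta_e'\ne0$ be the changes of the two ports of $e$ from state 0 to state 1. By Step 3, $\delta_e\delta_e'$ and $J_e$ have opposite signs. We choose integer coupler weights such that
$$H_e=-2\eta_e\delta_e\delta_e'H/J_e+O(1).$$
Let $F_\xi$ be the minimum of (14) without the prices, where the spins with $\xi_a=0$ are set to zero.

By (15), this functional is the sum of the minimal cell energies, a constant, and three kinds of nonnegative terms. These are the excess energies of the cells, the terms $(2+\sqrt2)(t-H_e)^2/t$, and the $r_e$. Inserting the cell minimizers and $t=H_e$ shows that these terms add up to $O(H^{-1})$ at the optimum. By convexity and the definite Hessians, each cell is then within $O(H^{-1/2})$ of its own minimizer, and $|t-H_e|=O(1)$. Consequently,
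$$F_\xi=\text{const}+\sum_a\mathcal E_a(\xi_a)+\sum_e\frac{\eta_e(x_e-x_e')^2}{H_e}+O(H^{-3/2}),$$
where $\mathcal E_a(\xi_a)$ and $x_e,x_e'$ are the minimal energies and port values of the isolated cells.

The coefficient of $\xi_a\xi_b$ in this expression is $-2\eta_e\delta_e\delta_e'/H_e=J_e/H+O(H^{-2})$. The coefficient of $\xi_a$ is $\mathcal E_a(1)-\mathcal E_a(0)+O(H^{-1})$, which is negative and bounded away from zero. Hence we can compute rational spin prices, bounded from below by a positive constant, such that
$$\Big|F_\xi+\sum_ac_a\xi_a-\text{const}-\frac{P(\xi)}H\Big|\le\frac1{8H}$$
for all $\xi$ and a polynomially bounded $H$. Therefore, if $F(u)\le\min F+1/(2H)$, then the indicator of the positive spins of $u$ minimizes $P$.

**5. Passage to the AA-model.** Let $\lambda$ be a large integer. For regular pixels, set $f_p:=\lambda\gamma_p$. For the others, let $f_p$ be a power of two with $|\log f_p+\lambda c_p|\le1$. Then $f_p\le1/\lambda$ at these pixels. We compare $F$ with $\tilde E:=E/\lambda+\sum_pc_p$.

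Given $u>0$, let $\tilde u$ arise by setting all non-regular pixels with $u_p\le1/\lambda$ to zero. At a non-regular pixel, $c_p+\psi(f_p,u_p)/\lambda$ is nonnegative, and it is at least $c_p-(\log\lambda)/\lambda$ if $u_p>1/\lambda$. At a regular pixel, we use $\log u_p\ge-\gamma_p/u_p$. Since $\Phi_2$ is 4-Lipschitz in each pixel, we obtain
$$\tilde E(u)\ge(1-1/\lambda)F(\tilde u)-n(4+\log\lambda)/\lambda .$$
Conversely, a minimizer $u$ of $F$ vanishes on the background, so that $\|u\|_\infty\le2\min F$. Replacing its non-regular pixels by $\max(u_p,f_p)$ gives
$$\min\tilde E\le\min F+n\big(6+\log(1+2\min F)\big)/\lambda .$$
As $\min F$ is polynomially bounded, there is a polynomially bounded $\lambda$ for which $E(u)\le\min E+1$ implies $F(\tilde u)\le\min F+1/(2H)$. All data have polynomially many digits, and Step 4 yields a minimizer of $P$. $\square$

## 6 Conclusion

We have examined whether the Aubert–Aujol restoration, like the Shi–Osher restoration, can be obtained from a tractable convex model. For the anisotropic TV, this is true below the gray level $\theta(\kappa)$. On general unweighted graphs, this level cannot be raised unless P = NP. For the isotropic TV on the pixel grid with unrestricted dynamic range, approximate minimization of the functional is already NP-hard.

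The graphs in Section 4 are neither planar nor derived from patch distances, and the images in Section 5 have an exponentially large dynamic range. The complexity of the anisotropic model on the four-neighbor grid and of the isotropic model with bounded dynamic range remains open.
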